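# How Much Independence Does Rényi Entropy Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of Rényi entropy are usually analyzed for independent samples. This paper asks what happens when the samples are only $k$-wise independent. For every fixed real order $d>1$ and every fixed $k\ge 2$, we determine the minimax sample size at confidence $2/3$, up to factors depending on $d$ and $k$, for all large alphabet sizes $K$ and all errors $\epsilon\le 1$. At fixed accuracy there are three regimes. The birthday rate $K^{1-1/d}$ holds exactly when $d$ is an integer and $k\ge 2d$. In the remaining cases with $k\ge d$, the rate is $K$. For $k<d$, it is the superlinear $K^{1+(1-k/d)/\lfloor k/2\rfloor}$. For integer orders, the unmodified birthday estimator is optimal in all three regimes. The lower bounds use an exact de-Poissonization that preserves limited independence. As an application, we show that estimating min-entropy within one bit takes $\Theta(K^{1+1/\lfloor k/2\rfloor})$ samples.

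**Keywords:** Rényi entropy; limited independence; collision estimation; birthday paradox; minimax lower bounds

## 1. Introduction

### 1.1. Motivation and Background

The Rényi entropy [1] of order $d>1$ of a discrete distribution $p$ is

$$
\mathsf H_d(p)\triangleq\frac{1}{1-d}\log_2 P_d,\qquad P_d\triangleq\sum_x p_x^d .
$$

For integer $d$, the moment $P_d$ is the probability that $d$ independent samples collide. Counting such collisions gives the *birthday estimator*, which needs only about $K^{1-1/d}$ samples on an alphabet of size $K$ [2,3].

Skorski [4] computed the variance of this estimator exactly by treating it as a U-statistic. That calculation never involves more than $2d$ samples at once, so it remains valid when only every $2d$ samples are independent. This suggests a question:

*Is $2d$-wise independence necessary, and what does entropy estimation cost with less?*

The question is relevant whenever independence is in short supply. A simulation driven by a random polynomial of degree below $k$, for example, guarantees only $k$-wise independent samples.

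### 1.2. Related Work

Independent samples are well understood. For integer orders, the line of work [2–5] led to the recent proof that the birthday estimator is minimax optimal jointly in all parameters [6]. Non-integer orders need nearly linear samples [2]; see [7,8] for recent sharper results. To our knowledge, the sample complexity of Rényi entropy under limited independence has not been studied. Existing methods leave three obstacles.

1. **Variance bounds stop at $2d$.** The second-moment proof of the birthday paradox is known to need only 4-wise independence [9], and the formula of [4] extends this to $2d$. Below that level, the source no longer determines the variance.
2. **Known counterexamples concern particular statistics.** Limited independence can defeat linear probing and min-wise hashing [10]. It can also create a bucket of size $n^{1/k}$ when $n$ balls are thrown into $n$ buckets [11,12]. To defeat every entropy estimator, we need sources of different entropy whose entire samples look alike.
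3. **Standard Poissonization does not apply directly.** Lower bounds for entropy often work with independent Poisson counts [2,13,14]. Truncating to a fixed sample size need not preserve independence when only finitely many moments of the counts are correct.

### 1.3. Our Contribution

1. **Tight sample complexity.** For fixed $d>1$ and $k\ge2$, at confidence $2/3$, we give matching upper and lower bounds for all large $K$ and all $\epsilon\le1$. In particular, for integer orders, $(2d-1)$-wise independence does not permit estimation from $o(K)$ samples within any fixed error.
2. **Optimality of the birthday estimator.** For integer orders it attains these bounds without knowing $k$. Its guarantee depends on the entropy of the source rather than on the alphabet size.
3. **A modular method for lower bounds.** We convert counts with $k$ correct Poisson moments into exactly $k$-wise independent samples. We then show that an event of probability $1/10$ can repair the moments of order above $k/2$.

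Several ingredients are borrowed. The upper bounds use Hoeffding's decomposition [15], symmetric-polynomial estimates in the spirit of [16], and jackknife extrapolation [17]. The lower bounds use moment-matching priors [2,13,14], mixtures of strategies [10], and the link between limited independence and the moment problem [18]. Our false heavy symbols are a statistical counterpart of the large buckets of [11,12].

### 1.4. Organization

Section 2 fixes the model and collects elementary bounds. Section 3 states the results and their applications, and Section 4 concludes. The main proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Basic Notation

We fix a real $d>1$ and an integer $k\ge2$, and write

$$
m\triangleq\lfloor k/2\rfloor,\qquad r\triangleq m+1 .
$$

Thus $2\le r\le 2m\le k\le 2m+1$. Unless stated otherwise, constants depend only on $d$ and $k$. This includes those hidden in $\lesssim$, $\gtrsim$ and $\asymp$. Alphabets are finite, $[K]=\{1,\dots,K\}$, and $(n)_j=n(n-1)\cdots(n-j+1)$. The number of occurrences of $x$ in a sample is $N_x$.

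### 2.2. Estimation under Limited Independence

We call $X_1,\dots,X_n$ a *$k$-wise independent sample from $p$* if any $k$ or fewer of its entries are independent with law $p$.

Let $n^*(K,\epsilon)$ be the least $n$ for which some estimator, possibly randomized, satisfies

$$
\mathbf P\big[|\widehat{\mathsf H}-\mathsf H_d(p)|\le\epsilon\big]\ge 2/3
$$

for every $p$ on $[K]$ and every $k$-wise independent sample of length $n$ from $p$. Extra samples can be discarded, so impossibility at one value of $n$ implies $n^*>n$. Also, $n^*$ is nondecreasing in $K$ and nonincreasing in $\epsilon$.

An estimate of $P_d$ is converted to an entropy estimate by the defining formula, and arbitrarily if it is not positive.

**Proposition 1.** *Let $0<\epsilon\le1$. A relative error of at most $\min\{1,d-1\}\epsilon/2$ in $P_d$ gives an entropy error of at most $\epsilon$. Two entropies differ by more than $2\epsilon$ when the ratio of the moments exceeds $4^{(d-1)\epsilon}$, and a ratio of at least $1+4^d\epsilon$ suffices for this.*

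### 2.3. Moment Bounds

**Proposition 2.** *Let $M=2^{\mathsf H_d(p)}$, so that $P_d=M^{1-d}$ and $M\le K$. Then $P_a\le M^{1-a}$ for $1\le a\le d$, and $P_a\le P_d^{a/d}$ for $a\ge d$.*

**Proposition 3.** *Let $N$ be a sum of identically distributed, $k$-wise independent indicators. Put $\lambda=\mathbf EN$ and $D=|N-\lambda|+\sqrt{N+\lambda}$. Then*

$$
\mathbf ED^j\lesssim\lambda+\lambda^{j/2}\quad(2\le j\le2m),\qquad \mathbf ED^k\lesssim\lambda+\lambda^{k-m}.
$$

## 3. Results

The sample complexity is governed by $T(K,\epsilon)\triangleq T_1+T_2+T_3$, where

$$
\begin{aligned}
T_1&=K^{1-1/d}\epsilon^{-2},\\
T_2&=\mathbf I(d\notin\{2,\dots,m\})\cdot K\epsilon^{-\max\{2/(m+1),\,1/d\}},\\
T_3&=\mathbf I(d>k)\cdot K\big(K^{1-k/d}\epsilon^{-k/d}\big)^{1/m}.
\end{aligned}
$$

The term $T_2$ vanishes exactly when $d$ is an integer and $k\ge2d$. For other integer orders it equals $K\epsilon^{-2/(m+1)}$.

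### 3.1. Birthday Estimation

For integer $d$, the birthday estimator is

$$
\widehat P_d\triangleq\binom nd^{-1}\sum_x\binom{N_x}d .
$$

**Theorem 1** (Birthday Estimator under Limited Independence). *Let $d\ge2$ be an integer. There is a constant $C$ such that, for every $p$ and $0<\epsilon\le1$, the birthday estimator has entropy error at most $\epsilon$ with probability at least $2/3$ on every $k$-wise independent sample from $p$ of length*

$$
n\ge C\,T\big(2^{\mathsf H_d(p)},\epsilon\big).
$$

*In particular, $n\ge C\,T(K,\epsilon)$ suffices on $[K]$.*

**Remark 1** (Comparison to Prior Work). The case $k\ge2d$ already follows from the variance formula of [4]. The new range is $k<2d$. For $k<d$, the estimator need not even be unbiased.

### 3.2. Non-Integer Orders

Let $b=\lfloor n/m\rfloor$, and let $N_x^{(l)}$ count $x$ among the first $lb$ samples. Define the extrapolated plug-in estimator

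$$
\widetilde P_d\triangleq\sum_{l=1}^m c_l\sum_x\Big(\frac{N_x^{(l)}}{lb}\Big)^d,\qquad c_l=\prod_{i\in[m]\setminus\{l\}}\frac l{l-i}.
$$

**Theorem 2** (Non-Integer Orders). *Let $d>1$ be a non-integer. There is a constant $C$ such that, for every $p$ on $[K]$ and $0<\epsilon\le1$, the estimator $\widetilde P_d$ has entropy error at most $\epsilon$ with probability at least $2/3$ on every $k$-wise independent sample from $p$ of length $n\ge C\,T(K,\epsilon)$.*

### 3.3. Lower Bounds

#### 3.3.1. From Counts to Samples

We design random counts first and then convert them to samples. The conversion does not use the source distribution.

> **Algorithm 1: COUNTS TO SAMPLES**
>
> **Data:** positive integers $n,B,B'$ and counts $S_1,\dots,S_B$ with $\sum_xS_x\le n$.
>
> **Result:** a sequence of length $n$ over $[B+B']$.
>
> 1. Take $n$ slots. Write each $x\in[B]$ in $S_x$ of them and leave the others blank.
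> 2. Let $t_1,\dots,t_n$ be the zeros of the $n$-th Laguerre polynomial. Draw $J$ as a sum of independent Bernoulli variables with means $t_i/(4n)$.
> 3. Keep the contents of a uniformly random set of $J$ slots and blank the rest.
> 4. Shuffle all slots uniformly.
> 5. Replace the blanks by independent uniform symbols from $\{B+1,\dots,B+B'\}$.

For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_B)$, let $p_{\boldsymbol\lambda}$ give mass $\lambda_x/(4n)$ to each $x\in[B]$ and divide the remaining mass equally among the other $B'$ symbols.

**Lemma 1** (Exact De-Poissonization). *Suppose that $\sum_xS_x\le n$ always, and that the mixed moments of $(S_x)$ of total degree at most $k$ equal those of independent $\mathrm{Poi}(\lambda_x)$ variables. Then Algorithm 1 returns a $k$-wise independent sample from $p_{\boldsymbol\lambda}$.*

#### 3.3.2. Repairing Higher Moments

A law on the non-negative integers *$j$-matches* $\lambda$ if its moments up to order $j$ are those of $\mathrm{Poi}(\lambda)$. A pair of laws $(Q,R)$ is *admissible for $\lambda$* if $Q$ $m$-matches $\lambda$, $R$ $k$-matches $\lambda$, and $R\ge0.9\,Q$ pointwise.

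**Lemma 2** (Completion). *For $x\in[B]$, let $(Q_x,R_x)$ be admissible for $\lambda_x$ and supported on $\{0,\dots,L_x\}$, where $\sum_xL_x\le n$. Let $W$ be the output law of Algorithm 1 on independent counts $S_x\sim Q_x$. Then some $k$-wise independent sample from $p_{\boldsymbol\lambda}$ has law at least $0.9\,W$.*

*Consequently, a procedure that errs with probability at most $1/3$ on all such samples errs with probability at most $10/27$ under $W$.*

The observer can therefore be shown counts with only $m$ correct moments. This is the origin of $T_2$.

#### 3.3.3. False Heavy Symbols

The term $T_3$ arises because a flat source can imitate a source with heavy symbols.

**Lemma 3** (False Heavy Symbols). *There are constants $\mu_0,\kappa_0>0$, depending only on $k$, with the following property. Let $B$ be a power of two, and let $A\ge2$ and $\mu\ge\mu_0$ be integers with*

$$
A^k\mu^m\le\kappa_0B .
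$$

*For $I\subseteq[B]$ with $|I|\le16k$, define $p_I$ on $[2B]$ as follows. Symbols in $I$ have mass $A/(16B)$, symbols in $[B]\setminus I$ have mass $1/(16B)$, and the other $B$ symbols share the rest equally.*

*No test using $4\mu B$ samples both accepts every $k$-wise independent sample from $p_\emptyset$ and rejects every such sample from every $p_I$ with $I\neq\emptyset$, each with probability at least $2/3$.*

#### 3.3.4. Optimality

**Theorem 3** (Minimax Sample Complexity). *For every real $d>1$ and integer $k\ge2$, there is $K_0$ such that*

$$
n^*(K,\epsilon)\asymp T(K,\epsilon)\qquad\text{for all }K\ge K_0,\ 0<\epsilon\le1 .
$$

*Moreover, suppose that $d\notin\{2,\dots,m\}$. For every fixed $\epsilon>0$, however large, there is $c_\epsilon>0$ with $n^*(K,\epsilon)\ge c_\epsilon K$ for all sufficiently large $K$.*

Table 1 specializes the theorem to fixed accuracy.

**Table 1.** Minimax sample size for fixed $\epsilon\le1$ and large $K$.

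| Independence | Sample size | Example: $d=4$ |
|---|---|---|
| $d$ an integer and $k\ge2d$ | $\Theta(K^{1-1/d})$ | $K^{3/4}$ for $k\ge8$ |
| all other cases with $k\ge d$ | $\Theta(K)$ | $K$ for $4\le k\le7$ |
| $2\le k<d$ | $\Theta(K^{1+(1-k/d)/\lfloor k/2\rfloor})$ | $K^{5/4}$ for $k=3$; $K^{3/2}$ for $k=2$ |

**Remark 2** (Odd Independence). Passing from $k=2m$ to $k=2m+1$ leaves $T_1$ and $T_2$ unchanged, but improves the exponent in the last row. An odd moment forces upward deviations of a count to be balanced by downward ones, and these are limited because counts cannot be negative.

### 3.4. Applications

#### 3.4.1. Min-Entropy of Random Sources

The min-entropy $\mathsf H_\infty(p)=-\log_2\max_xp_x$ is a standard measure of cryptographic randomness. With independent samples, estimating it to small constant accuracy takes $\Theta(K\log K)$ samples [5]. Limited independence turns the logarithm into a power.

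**Corollary 1.** *For fixed $k\ge2$ and large $K$, estimating min-entropy within one bit, with confidence $2/3$, takes $\Theta(K^{1+1/m})$ $k$-wise independent samples.*

**Proof.** Let $n\ge K$ and $\mu_*=n\max_xp_x\ge n/K$. Proposition 3 and Markov's inequality give

$$
\mathbf P\Big[\max_x|N_x-np_x|>\mu_*/2\Big]\lesssim\frac{n\mu_*^{m-1}}{\mu_*^{2m}}\le\frac{K^{m+1}}{n^m}.
$$

Outside this event, $-\log_2(\max_xN_x/n)$ is within one bit of the truth.

For the lower bound, apply Lemma 3 with $K/4<B\le K/2$, $A=64$ and $\mu\asymp B^{1/m}$. The min-entropies of $p_\emptyset$ and $p_I$ differ by $\log_2(64/15)>2$. ∎

#### 3.4.2. High-Precision Estimation

At sufficiently fine accuracy, pairwise independence already gives the rate of independent samples.

**Corollary 2.** *Let $d\ge2$, $K\ge K_0$ and $\epsilon\le K^{-1/2}$. Then $n^*(K,\epsilon)\asymp K^{1-1/d}\epsilon^{-2}$ for every $k\ge2$.*

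**Proof.** The lower bound is part of Theorem 3. For the upper bound it suffices to take $k=2$. Then $T_2/T_1=K^{1/d}\epsilon\le1$ and $T_3/T_1\le(K\epsilon^2)^{1-1/d}\le1$. ∎

## 4. Conclusions

For fixed $d>1$ and $k\ge2$, we determined the cost of estimating Rényi entropy from $k$-wise independent samples at constant confidence. For integer orders, the $2d$-wise independence used in the variance formula is exactly what sublinear estimation requires. With less independence the problem becomes harder, but counting collisions remains optimal up to constants.

We have not determined the dependence on a vanishing failure probability, or treated $k$ growing with $K$. Whether a stopping rule can attain the entropy-dependent bound of Theorem 1 without a prior entropy bound is also left open.

## Appendix A. Proofs

### Appendix A.1. Proofs of Propositions 1–3

Proposition 1 follows from two consequences of convexity on $0\le y\le1$:

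$$
-\log_2(1-y/2)\le y,\qquad 4^{(d-1)y}\le1+(4^{d-1}-1)y .
$$

In Proposition 2, the first inequality is Jensen's inequality for $P_a=\mathbf E[p_X^{a-1}]$ with $X\sim p$. The second is the monotonicity of $\ell_a$-norms.

For Proposition 3, note that $N$ has binomial moments up to order $k$. If $\lambda<1$, then $D\le2N+2\sqrt\lambda$ and $\mathbf EN^j\lesssim\lambda$ for $1\le j\le k$. This gives both claims.

Now let $\lambda\ge1$ and $\Delta=N-\lambda$. Binomial moments satisfy $|\mathbf E\Delta^j|\lesssim\lambda^{j/2}$ and $\mathbf EN^j\lesssim\lambda^j$ for $j\le k$. Hence $\mathbf ED^{2m}\lesssim\lambda^m$, and Jensen's inequality handles all $j\le2m$. If $k=2m+1$, then $\Delta\ge-\lambda$ implies

$$
|\Delta|^k\le\Delta^k+2\lambda\Delta^{2m}.
$$

Also $(N+\lambda)^{k/2}\le(N+\lambda)^{m+1}$. Both right-hand sides have expectation $O(\lambda^{m+1})$. ∎

### Appendix A.2. Proof of Theorem 1

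Let $M=2^{\mathsf H_d(p)}$ and $\xi_{i,x}=\mathbf I(X_i=x)-p_x$. Let $e_{j,x}$ be the elementary symmetric polynomial of degree $j$ in $\xi_{1,x},\dots,\xi_{n,x}$. Expanding the collision indicators gives Hoeffding's decomposition

$$
\widehat P_d-P_d=\sum_{j=1}^d\binom djU_j,\qquad U_j=\binom nj^{-1}\sum_xp_x^{d-j}e_{j,x}.
$$

This is an algebraic identity and requires no independence.

#### Appendix A.2.1. Components with $j\le m$

The component $U_j$ is the average of $g_J=\sum_xp_x^{d-j}\prod_{i\in J}\xi_{i,x}$ over the $j$-subsets $J\subseteq[n]$. Two distinct subsets involve at most $2j\le k$ indices, one of which occurs in just one subset. Thus $\mathbf E[g_Jg_{J'}]=0$.

Furthermore, $g_J$ is obtained from $\sum_xp_x^{d-j}\prod_{i\in J}\mathbf I(X_i=x)$ by centering in each coordinate, which is an orthogonal projection. Hence $\mathbf Eg_J^2\le P_{2d-j}$. By Proposition 2,

$$
\frac{\mathbf EU_j^2}{P_d^2}\lesssim\Big(\frac{M^{1-1/d}}n\Big)^j\le\frac{M^{1-1/d}}n .\tag{A1}
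$$

#### Appendix A.2.2. Components with $j>m$

These exist only when $r\le d$. In that case the hypothesis ensures $\mu\triangleq n/M\ge1$. With $\mu_x=np_x$, Proposition 2 gives

$$
\sum_x\mu_x^a\le M\mu^a\quad(1\le a\le d),\qquad n^dP_d=M\mu^d .\tag{A2}
$$

Put $D_x=|N_x-\mu_x|+\sqrt{N_x+\mu_x}$. We have $\sum_i\xi_{i,x}=N_x-\mu_x$ and $\sum_i\xi_{i,x}^2\le N_x+\mu_x$. Therefore $|\sum_i\xi_{i,x}^l|\le D_x^l$ for every $l\ge1$, and Newton's identities give $|e_{j,x}|\lesssim D_x^j$.

Distinguishing $D_x\le\mu_x$ from $D_x>\mu_x$, we obtain

$$
n^d\sum_{j=r}^d|U_j|\lesssim\sum_x\mu_x^{d-r}D_x^r+\sum_xD_x^d .
$$

By Proposition 3 and (A2), the first sum on the right has expectation

$$
\lesssim\sum_x\big(\mu_x^{d-r+1}+\mu_x^{d-r/2}\big)\lesssim M\mu^{d-r/2}.
$$

If $d\le2m$, the second has expectation $\lesssim M\mu^{d/2}\le M\mu^{d-r/2}$. Otherwise $d\ge k$, and we use

$$
\sum_xD_x^d\le\Big(\sum_xD_x^k\Big)^{d/k},\qquad\mathbf E\sum_xD_x^k\lesssim M\mu^{k-m}.
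$$

By Markov's inequality, this contributes a relative error $O(M^{d/k-1}\mu^{-md/k})$ with any prescribed constant probability. When $d=k$, that expression is $\mu^{-m}\le\mu^{-r/2}$.

Combining these estimates with (A1), we get, with probability at least $2/3$,

$$
\Big|\frac{\widehat P_d}{P_d}-1\Big|\lesssim\sqrt{\frac{M^{1-1/d}}n}+\mathbf I(d>m)\Big(\frac Mn\Big)^{r/2}+\mathbf I(d>k)\,M^{d/k-1}\Big(\frac Mn\Big)^{md/k}.
$$

For $n\ge C\,T(M,\epsilon)$ with $C$ large, the relative error is at most $\epsilon/2$. Proposition 1 finishes the proof. ∎

### Appendix A.3. Proof of Theorem 2

Put $\mu_x=bp_x$ and define $\mu$ by $K\mu^d=b^dP_d$. The power-mean inequality gives

$$
\mu\ge b/K\ge1,\qquad\sum_x\mu_x^a\le K\mu^a\quad(0\le a\le d).
$$

Let $G=\{x:\mu_x\ge1\}$. For fixed $l\in[m]$ and $x\in G$, write $\Delta_x=N_x^{(l)}-l\mu_x$ and $y_x=\Delta_x/(l\mu_x)$. The plug-in term of $x$ is $p_x^d(1+y_x)^d$. For all $y\ge-1$,

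$$
\Big|(1+y)^d-\sum_{j=0}^m\binom djy^j\Big|\lesssim|y|^r+|y|^{\max\{d,k\}}.\tag{A3}
$$

This follows from Taylor's theorem for $|y|\le1/2$ and by comparing growth rates otherwise.

**Polynomial part.** Let

$$
\Pi_l=\sum_{x\in G}p_x^d\sum_{j=0}^m\binom djy_x^j .
$$

The $j$-th central moment of $\mathrm{Bin}(lb,p_x)$, for $j\ge1$, is a polynomial in $lb$ of degree at most $j/2$ with no constant term. Thus, for $1\le j\le m$, the expectation $\mathbf Ey_x^j$ is a polynomial in $1/l$ of degree below $m$ with no constant term. The $c_l$ are the Lagrange weights for extrapolating from the nodes $1/l$ to $0$. Therefore

$$
\mathbf E\sum_lc_l\Pi_l=\sum_{x\in G}p_x^d .
$$

Each $\Pi_l$ is a sum of functions of at most $m$ samples, so its variance is the same as under full independence. Multinomial counts are negatively associated [19]. In particular, two functions of distinct counts, monotone in the same direction, have non-positive covariance. Splitting $\Delta_x^j$ into the two monotone functions $(\Delta_x)_+^j$ and $(-1)^j(\Delta_x)_-^j$ gives

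$$
\mathbf{Var}[b^d\Pi_l]\lesssim\sum_{j=1}^m\sum_{x\in G}\mu_x^{2d-2j}\,\mathbf E\Delta_x^{2j}\lesssim\sum_x\mu_x^{2d-1}\le(b^dP_d)^{2-1/d}.
$$

Hence $\mathbf{Var}[\Pi_l]/P_d^2\lesssim K^{1-1/d}/n$.

**Remainder.** Multiply all errors by $b^d$. By Proposition 3, the first term of (A3) contributes, in expectation,

$$
\lesssim\sum_{x\in G}\mu_x^{d-r/2}\le K\mu^{\max\{d-r/2,\,0\}}.
$$

If $d\le k$, the second term contributes $\lesssim\sum_{x\in G}\mu_x^{d-m}$ in expectation. This is no larger, since $m\ge r/2$. If $d>k$, it contributes at most $(\sum_{x\in G}|\Delta_x|^k)^{d/k}$, and the inner sum has expectation $O(K\mu^{k-m})$.

**Symbols outside $G$.** On the same scale, their error is at most $K+\sum_{x\notin G}(N_x^{(l)})^d$, and each of their counts has bounded $k$-th moment. With any prescribed constant probability, this error is $O(K)$ if $d\le k$ and $O(K^{d/k})$ if $d>k$.

There are only $m$ values of $l$. Markov's and Chebyshev's inequalities now give, with probability at least $2/3$,

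$$
\Big|\frac{\widetilde P_d}{P_d}-1\Big|\lesssim\sqrt{\frac{K^{1-1/d}}n}+\mu^{-\min\{r/2,\,d\}}+\mathbf I(d>k)\,K^{d/k-1}\mu^{-md/k}.
$$

Since $\mu\gtrsim n/K$, the theorem follows from Proposition 1. ∎

### Appendix A.4. Proofs of Lemmas 1 and 2

#### Appendix A.4.1. Proof of Lemma 1

The Laguerre polynomial is $\mathcal L_n(t)=\sum_{i=0}^n\binom ni(-t)^i/i!$. By its three-term recurrence [20], its zeros are the eigenvalues of the symmetric tridiagonal matrix with diagonal $1,3,\dots,2n-1$ and off-diagonal $1,\dots,n-1$. Gershgorin's theorem places them in $[0,4n]$, so the algorithm is well defined.

We have

$$
\prod_{i=1}^n(1+t_iw)=n!\,w^n\mathcal L_n(-1/w)=\sum_{j=0}^n\binom nj(n)_j\,w^j .
$$

It follows that $\mathbf E\binom Jj=\binom nj(n)_j/(4n)^j$. Any $j$ given slots are therefore all kept with probability $(n)_j/(4n)^j$. The shuffle sends them to $j$ prescribed positions with probability $1/(n)_j$.

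Prescribe symbols from $[B]$ at $j\le k$ positions, with $x$ prescribed $j_x$ times. Summing over the slots from which they can come, the probability of this pattern is

$$
(4n)^{-j}\,\mathbf E\prod_x(S_x)_{j_x}=\prod_x\Big(\frac{\lambda_x}{4n}\Big)^{j_x}.
$$

Inclusion–exclusion extends the product formula to patterns containing blanks. Replacing the blanks independently preserves $k$-wise independence and gives the marginal $p_{\boldsymbol\lambda}$. ∎

#### Appendix A.4.2. Proof of Lemma 2

The measure $Q'_x=10R_x-9Q_x$ is a probability law that $m$-matches $\lambda_x$. Draw the counts from

$$
0.9\bigotimes_xQ_x+0.1\bigotimes_xQ'_x .
$$

In a monomial of total degree at most $k\le2m+1$, at most one exponent exceeds $m$. Every other factor has its Poisson expectation in both components. The exceptional factor, if present, is averaged according to $0.9Q_x+0.1Q'_x=R_x$, so it also contributes its Poisson expectation. Lemma 1 applies, and the output law is at least $0.9\,W$. ∎

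### Appendix A.5. Auxiliary Constructions

We first build a bounded substitute for the Poisson law whose moments can be adjusted. For an integer $\mu$ and $a\in\mathbb R^k$, write

$$
z(s)=\frac{s-\mu}{\sqrt\mu},\qquad\|a\|=\sum_{j\le2m}|a_j|+\mathbf I(k\text{ odd})\,\frac{|a_k|}{\sqrt\mu}.
$$

**Proposition A1** (Adjustable Moments). *There are $\mu_0$ and $C$, depending only on $k$, such that the following holds for every integer $\mu\ge\mu_0$. There is a family of signed measures $R_\mu^a$ of total mass one on $\{0,\dots,2\mu\}$, affine in $a\in\mathbb R^k$, such that $R_\mu^0$ is a probability law,*

$$
\int z^j\,dR_\mu^a=\mathbf E_{\mathrm{Poi}(\mu)}z^j+a_j\quad(1\le j\le k),
$$

*and $|R_\mu^a-R_\mu^{a'}|\le C\|a-a'\|R_\mu^0$ pointwise.*

**Proof.** Gauss–Hermite quadrature [20] provides $2m+2$ distinct nodes $g_i$ and positive weights that reproduce the standard normal moments of orders $0,\dots,2m+1$. Put $s_i=\lfloor\mu+g_i\sqrt\mu\rfloor$. Then $z(s_i)\to g_i$. For large $\mu$, the square Vandermonde matrix $(z(s_i)^j)_{0\le j\le2m+1}$ thus has a bounded inverse, and $0<s_i<2\mu$.

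Place mass $\gamma\mu^{-m}$ at each of $0$ and $2\mu$. These two atoms contribute nothing to the odd moments of $z$ and at most $2\gamma$ to each even moment of order at most $2m$. Solve the Vandermonde system for weights at the $s_i$ that make all moments up to order $2m+1$ equal to those of $\mathrm{Poi}(\mu)$. Standardized Poisson moments converge to normal moments. For a small constant $\gamma$ and large $\mu$, the weights are therefore bounded below by a positive constant. This defines $R_\mu^0$.

For $1\le j\le2m$, let $\phi_j$ be the signed measure on the $s_i$ whose $j$-th moment of $z$ is one and whose other moments of orders $0,\dots,2m+1$ vanish. Then $|\phi_j|\lesssim R_\mu^0$.

For $j=2m+1$, start with mass $\mu^{-m-1/2}$ at $2\mu$. Its moment of order $2m+1$ is one, and its lower moments are at most $\mu^{-1/2}$. Cancel the lower moments, without changing the top one, by weights of size $O(\mu^{-1/2})$ at the $s_i$. This gives $\phi_{2m+1}$ with $|\phi_{2m+1}|\lesssim\mu^{-1/2}R_\mu^0$.

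Finally, set $R_\mu^a=R_\mu^0+\sum_{j\le k}a_j\phi_j$. ∎

Call $a$ *small* if $C\|a\|\le0.05$. If $a$ and $a'$ are small, then $R_\mu^a$ and $R_\mu^{a'}$ are probability laws and $R_\mu^a\ge0.9\,R_\mu^{a'}$.

**Proposition A2** (Priors). *Suppose that $d\notin\{2,\dots,m\}$. For every $\Gamma>1$, there are finitely supported laws $\nu_0,\nu_1$ on $[0,1/10]$ with equal moments up to order $m$ and with $\mathbf E_{\nu_1}\lambda^d\ge\Gamma\,\mathbf E_{\nu_0}\lambda^d>0$.*

**Proof.** For $A>1$ and $1\le i\le m+1$, put

$$
u_i=A^i,\qquad w_i=\frac1{u_i\prod_{l\ne i}(u_i-u_l)} .
$$

The $w_i$ alternate in sign. The divided-difference identity gives $\sum_iw_iu_i^j=0$ for $1\le j\le m$. As $A\to\infty$, we have $|w_i|u_i^d\sim A^{f_i}$, where

$$
f_i=i(d-1)-i(i-1)-\sum_{l=i+1}^{m+1}l,\qquad f_{i+1}-f_i=d-i .
$$

These differences are decreasing and nonzero for $1\le i\le m$. So $f_i$ has a unique maximum, and one term $|w_i|u_i^d$ dominates all the others by an arbitrarily large factor.

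Take the positive and negative parts of $\sum_iw_i\delta_{u_i}$. Scale them by a common factor to have mass at most one, and place the missing mass at zero. Rescale the supports by a common factor into $[0,1/10]$. Let $\nu_1$ be the law containing the dominant term. ∎

**Proposition A3** (Two Priors). *Let $\nu_0,\nu_1$ be laws on a finite set $\Lambda$ with equal moments up to order $m$. Suppose that each $\lambda\in\Lambda$ has an admissible pair $(Q_\lambda,R_\lambda)$ on $\{0,\dots,L\}$, where $Q_\lambda$ is a polynomial in $\lambda$ of degree at most $m$. Let $n\ge LB$. Suppose that, for some $\theta>0$, each of the following has probability at least $0.95$:*

- *$P_d(p_{\boldsymbol\lambda})\le\theta$, for $\boldsymbol\lambda\sim\nu_0^{\otimes B}$;*
- *$P_d(p_{\boldsymbol\lambda})>4^{(d-1)\epsilon}\theta$, for $\boldsymbol\lambda\sim\nu_1^{\otimes B}$.*

*Then $n^*(B+B',\epsilon)>n$.*

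**Proof.** We have $\mathbf E_{\nu_0}Q_\lambda=\mathbf E_{\nu_1}Q_\lambda$. Averaging the law $W$ of Lemma 2 over either prior therefore gives the same law $\overline W$.

Suppose that an estimator succeeds with $n$ samples. Let $F$ be the event that its output is at least $\frac1{1-d}\log_2\theta-\epsilon$. A correct output lies in $F$ in the first case and outside $F$ in the second. By Lemma 2, both $\overline W(F)$ and $\overline W(F^c)$ are at least $0.95\cdot17/27>1/2$, a contradiction. ∎

### Appendix A.6. Proof of Lemma 3

Put $\kappa=A^k\mu^m/B$ and $\rho=16/B$. Taking $\kappa_0$ small ensures that $\rho\le1/2$ and $16kA\le B$. We use Algorithm 1 with $B'=B$ and $n=4\mu B$.

**Locations.** Identify $[B]$ with a finite field and fix a subset of $16$ elements. Let $I$ be its preimage under a uniformly random monic polynomial of degree $k$. The events $x\in I$ are $k$-wise independent with probability $\rho$, and $|I|\le16k$ always. Chebyshev's inequality gives $\mathbf P[I=\emptyset]\le1/16$.

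**Moment adjustments.** Let $V=R_{A\mu}^0$ and $h=A\sqrt\mu$, and keep $z(s)=(s-\mu)/\sqrt\mu$. Define

$$
a_j=-\frac\rho{1-\rho}\big(\mathbf E_Vz^j-\mathbf E_{R_\mu^0}z^j\big),\qquad a'_j=a_j\,\mathbf I(j>m).
$$

On both supports $|z|\le2h$, so $|a_j|\lesssim h^j/B$. We have $h^{2m}\le\kappa B$, and for odd $k$ also $h^k/\sqrt\mu=\kappa B$. Consequently,

$$
\|a'\|\le\|a\|\lesssim\kappa,\qquad\|a-a'\|\lesssim h^m/B\le\sqrt{\kappa/B}.\tag{A4}
$$

In particular, $a$ and $a'$ are small if $\kappa_0$ is small enough.

**The flat source.** Given $I$, draw independent counts with law $V$ on $I$ and law $R_\mu^a$ outside $I$. Their sum is at most $2\mu B+32kA\mu\le n$. Unconditionally, the counts are $k$-wise independent with marginal $\rho V+(1-\rho)R_\mu^a$. By the choice of $a$, this marginal $k$-matches $\mu$. Lemma 1 produces a $k$-wise independent sample from $p_\emptyset$. Call its law $W_*$.

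**The sources with heavy symbols.** For fixed $I$, let $W_I$ be the output law on independent counts with law $V$ on $I$ and law $R_\mu^{a'}$ outside $I$. The pair $(V,V)$ is admissible for $A\mu$, and $(R_\mu^{a'},R_\mu^0)$ is admissible for $\mu$. Thus Lemma 2 applies to $W_I$ and $p_I$.

**Comparison.** By Proposition A1 and (A4),

$$
\chi^2\triangleq\sum_s\frac{(R_\mu^a(s)-R_\mu^{a'}(s))^2}{R_\mu^{a'}(s)}\lesssim\frac\kappa B ,
$$

where the sum is over the support of $R_\mu^0$. Conditioning on $I$ and using the product formula for this divergence, the total variation distance between $W_*$ and $\mathbf E_IW_I$ is at most

$$
\tfrac12\sqrt{(1+\chi^2)^B-1}\le\tfrac1{20}
$$

for small $\kappa_0$. A test as in the lemma would accept $W_I$ with probability at most $10/27$ whenever $I\ne\emptyset$. It would then accept $W_*$ with probability at most

$$
\frac{10}{27}+\frac1{16}+\frac1{20}<\frac23,
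$$

a contradiction. ∎

### Appendix A.7. Proof of Theorem 3

The upper bound follows from Theorems 1 and 2. We prove that each of the three terms is a lower bound.

#### Appendix A.7.1. The Term $T_1$

This is the standard bound for independent samples (compare [2,6]), included to cover our parameter range. Let $w=(K-1)^{-(1-1/d)}$. Let $q_s$ have one atom of mass $w(1+s)$ and be uniform elsewhere. For bounded $s\ge0$ and large $K$,

$$
P_d(q_s)=w^d\big[(1+s)^d+(1-w-ws)^d\big].
$$

The bracket is at most $2$ at $s=0$, and its derivative is at least $1/2$. Thus $P_d(q_s)/P_d(q_0)\ge1+s/4$. With $s=4^{d+1}\epsilon$, the entropies differ by more than $2\epsilon$.

The one-sample divergence satisfies $\chi^2(q_s\|q_0)\le2ws^2$. A successful estimator forces total variation distance at least $1/3$ between the two product laws. Hence $n^*\gtrsim1/(ws^2)\asymp T_1$.

From now on, assume $d\notin\{2,\dots,m\}$, since otherwise $T_2=T_3=0$.

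#### Appendix A.7.2. A Linear Bound at Every Fixed Accuracy

For $0\le\lambda\le1/10$ and $j\ge1$, define

$$
G_\lambda^{(j)}(s)=\frac{\lambda^s}{s!}\sum_{i=0}^{j-s}\frac{(-\lambda)^i}{i!},\qquad0\le s\le j .
$$

Every inner sum lies in $[0.9,1]$. The generating function is $\sum_{i\le j}\lambda^i(y-1)^i/i!$, so $G_\lambda^{(j)}$ is a probability law that $j$-matches $\lambda$. Therefore the pairs

$$
(Q_\lambda,R_\lambda)=(G_\lambda^{(m)},G_\lambda^{(k)})\tag{A5}
$$

are admissible, with $L=k$ and with $Q_\lambda$ of degree at most $m$.

Fix any $\epsilon>0$. Take the priors of Proposition A2 with $\Gamma=8\cdot4^{(d-1)\epsilon}$, and put $\theta_0=\mathbf E_{\nu_0}\lambda^d$. Set $B=\lfloor cK\rfloor$, $B'=K-B$ and $n=kB$. Writing a bar for the average over $x\in[B]$, we have

$$
\frac{(4n)^d}BP_d(p_{\boldsymbol\lambda})=\overline{\lambda^d}+E,\qquad0\le E\le(4k)^d(B/B')^{d-1}.
$$

Choose $c>0$, depending also on $\epsilon$, so that $E\le\theta_0$. By the law of large numbers, with probability tending to one, the displayed quantity is at most $3\theta_0$ under $\nu_0$ and at least $\Gamma\theta_0/2$ under $\nu_1$. Proposition A3 gives $n^*>kB$ for large $K$.

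This proves the last assertion of the theorem. Taking $\epsilon=1$ also gives

$$
n^*(K,\epsilon)\gtrsim K\qquad\text{uniformly in }0<\epsilon\le1.\tag{A6}
$$

#### Appendix A.7.3. The Term $T_2$

We prove the bounds $K\epsilon^{-1/d}$ and $K\epsilon^{-2/r}$ in parallel. By (A6), we may assume that $\epsilon$ is below any prescribed constant. We may also assume that the bound under consideration exceeds $T_1$. Put $B=B'=\lfloor K/2\rfloor$, and let $c$ be a small constant.

**(a) The bound $K\epsilon^{-1/d}$.** Use the pairs (A5) and the priors of Proposition A2 with $\Gamma=2$. Take $n=\lfloor cB\epsilon^{-1/d}\rfloor\ge kB$ and $\eta=B/(4n)$. Then

$$
Y\triangleq B^{d-1}P_d(p_{\boldsymbol\lambda})=\eta^d\,\overline{\lambda^d}+(1-\eta\bar\lambda)^d .
$$

Define the *center* of $Y$ under a prior by replacing each average by its expectation. The priors have equal means, so the centers differ by $\gtrsim\eta^d$. Set $\sigma=d$.

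**(b) The bound $K\epsilon^{-2/r}$.** Take $\mu=\lfloor c\epsilon^{-2/r}\rfloor\ge\mu_0$ and $n=4\mu B$. Let $u$ have law $\mathrm{Bin}(r,1/2)$, conditioned to be even under one prior and odd under the other. Up to sign, the difference between the two expectations of a function is $2^{1-r}$ times its $r$-th finite difference. In particular, the priors agree up to order $m$.

Put $\lambda=\mu+\tau u\sqrt\mu$ for a constant $0<\tau\le1/r$, and define

$$
a_j(\lambda)=\mathbf E_{\mathrm{Poi}(\lambda)}z^j-\mathbf E_{\mathrm{Poi}(\mu)}z^j,\qquad a'_j(\lambda)=a_j(\lambda)\,\mathbf I(j\le m).
$$

Each $a_j$ is a polynomial in $\lambda$ of degree at most $j$. A $\mathrm{Poi}(\lambda)$ variable is a $\mathrm{Poi}(\mu)$ variable plus an independent $Z\sim\mathrm{Poi}(\tau u\sqrt\mu)$. Since $\mathbf E(Z/\sqrt\mu)^i\lesssim\tau$ for $1\le i\le k$, the binomial expansion gives $|a_j(\lambda)|\lesssim\tau$.

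Fix $\tau$, independently of $c$, so that all these vectors are small. Then $(R_\mu^{a'(\lambda)},R_\mu^{a(\lambda)})$ is admissible for $\lambda$, with $L=2\mu$, and its first member has degree at most $m$ in $\lambda$. With $\eta=\tau/\sqrt\mu$,

$$
Y\triangleq16^dB^{d-1}P_d(p_{\boldsymbol\lambda})=\overline{(1+\eta u)^d}+(15-\eta\bar u)^d .
$$

The second term contributes equally to both centers. The $r$-th finite difference of $(1+\eta u)^d$ equals

$$
d(d-1)\cdots(d-m)\,\eta^r(1+\eta\zeta)^{d-r}
$$

for some $\zeta\in[0,r]$. Our assumption on $d$ makes the leading product nonzero. The centers thus differ by $\gtrsim\eta^r$. Set $\sigma=r$.

**Separation in both cases.** The variable $Y$ is positive and bounded by a constant, and its two centers differ by $\gtrsim\eta^\sigma$. These constants do not depend on $c$. By taking $c$ small, we can make $\eta^\sigma$ at least any prescribed multiple of $\epsilon$.

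By Chebyshev's inequality, $Y$ lies within $O(\eta/\sqrt B)$ of its center with probability at least $0.95$ under either prior. Since the target bound exceeds $T_1$, in both cases $\epsilon^{2-2/\sigma}\ge K^{-1/d}$. Hence

$$
\frac{\eta^\sigma}{\eta/\sqrt B}\ge\epsilon^{1-1/\sigma}\sqrt B\gtrsim K^{(1-1/d)/2}.
$$

For large $K$, the fluctuations are therefore less than a quarter of the gap. For small $c$, the two typical ranges of $P_d$ are then separated by a factor of at least $1+4^d\epsilon$. After ordering the priors accordingly, Propositions 1 and A3 give $n^*>n$. This proves $n^*\gtrsim T_2$.

#### Appendix A.7.4. The Term $T_3$

Let $d>k$, and choose a power of two $B$ with $K/4<B\le K/2$. If $\epsilon B<1$, then

$$
\frac{T_3}{T_1}=K^{1/d+(1-k/d)/m}\,\epsilon^{2-k/(dm)}\lesssim K^{1/d+1/m-2}\le1,
$$

and there is nothing more to prove.

Assume $\epsilon B\ge1$, and take $A=\lceil C_1(\epsilon B)^{1/d}\rceil$ for a large constant $C_1$. Put

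$$
\mu=\big\lfloor(\kappa_0B/A^k)^{1/m}\big\rfloor .
$$

The expression inside the floor is $\asymp T_3/K$. If $\mu<\mu_0$, then $T_3\lesssim K$ and (A6) suffices. Otherwise Lemma 3 applies, and its distributions satisfy

$$
16^dB^{d-1}P_d(p_I)=1+\frac{|I|(A^d-1)}B+\Big(15-\frac{|I|(A-1)}B\Big)^d .
$$

For $I=\emptyset$, this is at most $16^d$. For $I\ne\emptyset$, it is larger by at least

$$
\frac{|I|}B\big(A^d-1-d\,15^{d-1}A\big)\ge\frac{A^d}{2B}\ge\frac{C_1^d\,\epsilon}2 ,
$$

provided that $C_1$ is large. Increasing $C_1$ if necessary, Proposition 1 shows that the entropies of $p_\emptyset$ and $p_I$ differ by more than $2\epsilon$. An estimator using $4\mu B$ samples would thus give a test excluded by Lemma 3. Hence $n^*>4\mu B\gtrsim T_3$. ∎
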